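# How Much Signal Survives a Tournament? Exact Limits of Tournament Screening with Correlated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Tournament screening reduces a large feature space by repeatedly splitting it into random groups and keeping a few features from each. Its sure screening property was established for independent features. We ask how much of the regression signal the winners can be guaranteed to explain when the non-causal features are arbitrarily correlated with each other and with the causal ones. For large groups and a large fixed number of winners per group, we determine the optimal guarantee exactly, for every number of stages $T$ and every configuration of the causal features. If there are at most $\nu$ causal features and they are orthonormal, the guarantee is $8/9$ for two stages and $(\pi^2+o(1))/\ln^2\min(\nu,T)$ in general. No rule based on the inner products within a group can do better, even without noise. The optimum is approached by a penalized least squares rule that advances some features by lot.

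**Keywords:** Correlated features, Elastic net, Feature screening, Rademacher–Menshov inequality, Randomized core-sets, Small-n-large-P.

## 1 Introduction

When there are far more candidate features than observations, a regression analysis usually begins by discarding most of them. Sure independence screening (SIS; Fan and Lv, 2008) does this by ranking marginal correlations. The tournament screening (TS) of Chen and Chen (2009) fits a penalized likelihood within random groups, pools the winners, and repeats. A related Bayesian method is the split-and-merge procedure of Song and Liang (2015).

The theory of Chen and Chen assumes independent features, but their simulations favour TS over SIS when the features are correlated. With correlation, sure screening is too much to ask, since a causal feature may be indistinguishable from its proxies within a group. The winners might nevertheless carry the signal. The difficulty is that a feature is dropped because others account for it, and those others may be dropped in turn. How do these losses accumulate?

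The closest results come from distributed optimization, where Mirrokni and Zadimoghaddam (2015) and Barbosa et al. (2015) showed the value of random partitions. Altschuler et al. (2016) proved that two stages of greedy selection retain in expectation a fraction $1/(8\chi)$ of the variance explained by the best subset. Here $\chi$ is the condition number of that subset's Gram matrix. Khanna et al. (2017) gave two-stage bounds involving the sparse eigenvalues of the whole design. For $T$ stages, Lucic et al. (2016) obtained the fraction $1/(2T)$ for monotone submodular objectives, a class that does not contain explained variance. To our knowledge, the optimal fraction for regression has not been found for any $T\ge2$, and no guarantee for arbitrarily correlated features is available beyond two stages.

In this article we show that the optimal fraction is the value of a geometric problem about $T$ nested regressions. For two stages it is at least $0.68/\chi$. For orthonormal causal features its worst value is $8/9$ at $T=2$ and is asymptotic to $\pi^2/\ln^2T$. Thus no fixed fraction survives arbitrarily many stages, but the decay is much slower than $1/T$. The logarithm is that of the Rademacher–Menshov inequality for orthogonal series. The constant is that of triangular truncation of matrices (Kwapień and Pełczyński, 1970; Angelos, Cowen and Narayan, 1992).

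The optimal fraction is stated and evaluated in §2. A rule attaining it and a finite-sample bound are given in §3. Examples follow in §4 and remarks in §5. The proofs are in the Appendix.

## 2 TS and the signal it retains

Consider the model
$$y=\mu+\epsilon,\qquad \mu=\sum_{j\in\mathcal S_0}\beta_jx_j\neq0,$$
where $x_1,\dots,x_P\in\mathbb R^n$ are the features and $\mathcal S_0$ indexes the $\nu_0$ causal ones. The response and the features are scaled to unit length. The data are fixed, and probabilities refer to the randomization in the tournament. Let $H(\mathcal S)$ be the projection onto the span of the features in $\mathcal S$. The fraction of the signal retained by $\mathcal S$ is
$$R(\mathcal S)=\|H(\mathcal S)\mu\|^2/\|\mu\|^2 .$$

Each group has $m=bK$ members and $K$ winners, where $b\ge2$ is an integer, and $P=Kb^T$. The first pool $\mathcal S^1$ contains all the features.

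**Stage $t$, for $t=1,\dots,T$:** The pool $\mathcal S^t$, of size $P_t=Kb^{T-t+1}$, is put in uniformly random order and cut into $J_t=b^{T-t}$ groups. A rule chooses $K$ members of each group, and these form $\mathcal S^{t+1}$.

The output is $\mathcal S^*=\mathcal S^{T+1}$. When $K$ is fixed, $m$ is of order $n$ and $P=n^\kappa$, the number of stages is about $\kappa$.

A *rule* is any function of the stage number, the inner products among $y$ and the ordered members of the group, and fresh random numbers. This covers LASSO, SCAD, stepwise and best subset selection, and other methods based on the Gaussian likelihood. No limit is placed on computation.

The *configuration* $\mathcal C$ of a data set is the Gram matrix of $\mu/\|\mu\|$ and the causal features. Place a copy of these vectors in any Hilbert space. Closed subspaces $V_1\subset\dots\subset V_T$, with projections $\Pi_t$, form a *covering chain* if each $j\in\mathcal S_0$ has a level $t(j)$ such that
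$$\langle x_j,\ \mu-\Pi_{t(j)}\mu\rangle=0. \tag{1}$$
In words, each causal feature adds nothing to at least one of $T$ nested regressions. Define
$$\rho_T(\mathcal C)=\inf\ \|\Pi_T\mu\|^2/\|\mu\|^2,$$
where the infimum is over covering chains. This is the best guarantee a tournament can give.

**Theorem 1.** *Fix $T\ge2$, a configuration $\mathcal C$ and $\eta\in(0,1)$.*

*(i) For every $K$ and all large $b$, there is a data set with configuration $\mathcal C$, $\epsilon=0$ and $n=m\lceil\ln m\rceil+\nu_0+T$ on which every rule satisfies*
$$\Pr\{R(\mathcal S^*)>\rho_T(\mathcal C)+\eta\}\le\eta .$$

*(ii) For every large $K$, there is a rule such that*
$$\limsup_{b\to\infty}\ \Pr\{R(\mathcal S^*)<\rho_T(\mathcal C)-\eta\}\le\eta$$
*along every sequence of data sets whose configurations converge to $\mathcal C$ and which satisfy $\eta\le\|\mu\|\le1/\eta$ and $\max_{j\le P}|\langle x_j,\epsilon\rangle|\to0$.*

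The condition on $\epsilon$ holds in probability for i.i.d. centred sub-Gaussian errors independent of the features, provided $\ln P=o(n)$. Nothing else is assumed about the non-causal features.

To evaluate $\rho_T$, put
$$D_L=\frac12+\frac1{2L}\sum_{r=1}^L\csc\frac{(2r-1)\pi}{2L}=\frac{\ln L}{\pi}+O(1).$$
Let $\rho^*(\nu,T)$ be the infimum of $\rho_T(\mathcal C)$ over configurations with at most $\nu$ orthonormal causal features.

**Theorem 2.** *(i) If the Gram matrix of the causal features has condition number $\chi$ and $L=\min(\nu_0,T)$, then $\rho_T(\mathcal C)\ge1/(\chi D_L^2)$.*

*(ii) For every $\nu\ge2$, $\rho^*(\nu,2)=8/9$.*

*(iii) As $L=\min(\nu,T)\to\infty$,*
$$\rho^*(\nu,T)=\frac{\pi^2+o(1)}{\ln^2L}.$$
*The same asymptotic value holds for $L$ orthonormal features with equal coefficients.*

## 3 TS with wild cards

The rule in Theorem 1(ii) has parameters $\delta\in(0,1/2]$ and $1\ge\lambda_1\ge\dots\ge\lambda_T>0$. Put
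$$\tau_t=\delta^2\lambda_t,\qquad k=\lceil(2\delta\lambda_T)^{-2}\rceil .$$
Take any $K>k$ and let $w=1-k/K$. At a stage $t<T$, each group $G$ is treated as follows.

**Fit:** Compute the elastic net estimate (Zou and Hastie, 2005) with bounded coefficients. That is, let $\hat\beta$ minimize
$$\frac12\Big\|y-\sum_{j\in G}\beta_jx_j\Big\|^2+\lambda_t\|\beta\|_1+\frac{\|\beta\|^2}{2\delta^2}\qquad\text{subject to }\|\beta\|_\infty\le\tau_t. \tag{2}$$

**Merit:** Draw at most $k$ members, including $j$ with probability $p_j=|\hat\beta_j|/\tau_t$. We show in the Appendix that $\sum p_j\le k$, so systematic sampling (Madow, 1949) does this.

**Wild cards:** Independently draw $K-k$ members of $G$ uniformly at random. Advance the members of both draws and fill any remaining places arbitrarily.

At stage $T$, start from the empty model. While some finalist has inner product greater than $\lambda_T$ in absolute value with the residual, add one such finalist and refit by least squares. Each addition lowers the residual sum of squares by more than $\lambda_T^2$, so at most $k$ features are added. Remaining places are again filled arbitrarily.

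The wild cards keep a random sample of every earlier pool in play. A late group can then reproduce the average fit of any earlier stage. This makes the successive fits behave like nested regressions.

Theorem 1(ii) uses $\lambda_t=\delta^t$ with $\delta$ small, so $k$ is exponential in $T$. The next result shows that a constant penalty reaches the optimal asymptotic fraction with $k$ of order $\nu T$. It needs no model for $y$.

**Theorem 3.** *Let $\eta\in(0,1)$, $\lambda_t\equiv\eta/(4\sqrt\nu)$ and $\delta=\eta/(4\sqrt T)$, so that $k=\lceil64\nu T/\eta^4\rceil$. Suppose $K>k$ and $bw^T\ge1$. For every data set and every set $\mathcal S$ of at most $\nu$ features whose Gram matrix has condition number $\chi$,*
$$E\|H(\mathcal S^*)y\|^2\ \ge\ \frac{\big(\chi^{-1/2}\|H(\mathcal S)y\|-\eta\big)_+^2}{\big(\pi^{-1}\ln\min(\nu,T)+2.5\big)^2}-\frac{6T^2k}{\sqrt{bw^T}} .$$

If $K=2Tk$, then $w^T\ge1/2$. Groups of size polynomial in $\nu$, $T$ and $1/\eta$ then make the last term negligible.

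## 4 Examples

**Example 1: losing one ninth in two stages.** Let $x_1,x_2,\xi_0,\xi_1,\dots$ be orthonormal and let $y=\mu=(x_1+\sqrt2x_2)/\sqrt3$. Put $z=(\sqrt2x_1+x_2-\xi_0)/2$. Then
$$V_1=\operatorname{span}(z),\qquad V_2=\operatorname{span}(z,x_2)$$
is a covering chain with $t(1)=1$ and $t(2)=2$. Its last residual is $(x_1+\sqrt2\xi_0)/(3\sqrt3)$, of squared length $1/9$.

The corresponding decoys are $(z+\xi_i)/\sqrt2$ for $i\ge1$. Like $x_1$, each has inner product $1/\sqrt3$ with $y$ and $1/2$ with every other decoy. A rule cannot tell $x_1$ from them unless $x_2$ is in the same group.

**Example 2: tuning the LASSO to $K$ features is not optimal.** Let the causal features be orthonormal, with $y=\mu$ and $\beta_1>\beta_2=\dots=\beta_{\nu_0}>0$. Let the other features be copies, in nearly equal numbers, of the $K+1$ proxies $ax_1+\sqrt{1-a^2}\,\xi_i$. Here $\beta_2/\beta_1<a<1$ and the $\xi_i$ are new orthonormal directions.

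With probability tending to one as $b\to\infty$, the first group of each $x_j$, $2\le j\le\nu_0$, contains all $K+1$ proxies and no other causal feature. By symmetry, all the proxies enter the LASSO path at $\lambda=a\beta_1$ and remain active. The feature $x_j$ enters only at $\lambda=\beta_2$, so no LASSO fit with at most $K$ non-zero coefficients contains it. A tournament that advances only such features retains at most $\beta_1^2$, which can be arbitrarily close to $1/\nu_0$. SIS has the same defect.

By contrast, the guarantees in Table 1 hold for any number of orthonormal causal features.

Table 1: The lower bound $D_T^{-2}$ of Theorem 2(i), rounded down.

| $T$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $D_T^{-2}$ | 0.68 | 0.56 | 0.49 | 0.44 | 0.34 |

## 5 Concluding remarks

The loss in Theorem 1(i) is not repaired by the permutation aggregating of Chen and Chen (2009) with a fixed number of repetitions. In the proof, all winners are with high probability orthogonal to one fixed residual, and so is the union of the winners over the repetitions. The same bound therefore applies to any subsequent selection, such as that by the extended BIC.

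The results are worst-case statements about rules that use only the inner products within a group. Procedures that pass residuals between groups or recall eliminated features are outside the converse. The converse holds for every $K$, but attainment needs $K$ large. The exact guarantee for a small multiple such as $K=2\nu_0$ remains open.

## Appendix

### Preliminary results

Suppose a random subset $G$ of a finite set contains each element with probability $\alpha$ and each pair with a common probability $\alpha_2\le\alpha^2$. For any vectors $a_j$,
$$E\Big\|\sum_{j\in G}a_j-\alpha\sum_ja_j\Big\|^2=(\alpha-\alpha_2)\sum_j\|a_j\|^2+(\alpha_2-\alpha^2)\Big\|\sum_ja_j\Big\|^2\le\alpha\sum_j\|a_j\|^2. \tag{3}$$

For the rule of §3, let $f_G$ be the fitted vector in group $G$ and put $e_G=y-f_G$. Let $f_t$ and $e_t$ be their averages over the groups of stage $t$. For $t<T$, let $\ell_t$ be the corresponding average of $\|\hat\beta\|_1$. When discussing this rule, $t(j)$ denotes the last stage in which feature $j$ plays.

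**Lemma 1.** *Suppose $bw^T\ge1$.*

*(a) For $t<T$, $0\le\lambda_t\ell_t\le\langle e_t,f_t\rangle\le1/4$. Also $\langle e_T,f_T\rangle=0$.*

*(b) There is a random variable $\zeta\ge0$ with $E\zeta\le3Tk/\sqrt{bw^T}$ such that, for all $t<v\le T$,*
$$|\langle e_v,f_t\rangle|\le(\lambda_v/\lambda_t)\langle e_t,f_t\rangle+\zeta .$$

*(c) If $\mathcal S$ is a fixed set of at most $\nu$ features whose Gram matrix has largest eigenvalue $\Lambda$, then*
$$\Big\{E\sum_{j\in\mathcal S}\langle x_j,e_{t(j)}\rangle^2\Big\}^{1/2}\le2\lambda_1\sqrt\nu\,(1+\delta^2\sqrt T)+\delta\sqrt{\Lambda T}.$$

*Proof of (a).* The optimality conditions for (2) are
$$\hat\beta_j=\psi(\langle x_j,e_G\rangle),\qquad\psi(u)=\delta^2\operatorname{sgn}(u)\min\{\lambda_t,(|u|-\lambda_t)_+\}. \tag{4}$$
Hence $\lambda_t\|\hat\beta\|_1\le\langle e_G,f_G\rangle\le\|y\|^2/4$. This gives $\sum p_j\le k$ and $\|e_G\|\le1$. Now average over the groups, using the concavity of $f\mapsto\langle y-f,f\rangle$. At stage $T$ the fit is an orthogonal projection.

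*Proof of (b).* We reconstruct $f_t$ inside a later group by sampling, as in Maurey's empirical method (Pisier, 1981). Condition on the groups of stage $t$ and put $a_j=(\operatorname{sgn}(\hat\beta_j)x_j,1)\in\mathbb R^{n+1}$. Then
$$(f_t,\ell_t)=\frac{\tau_t}{J_t}\sum_{j\in\mathcal S^t}p_ja_j .$$
Let $W$ be the union of the merit draws at stage $t$, and let $Z=(\tau_t/J_t)\sum_{j\in W}a_j$. The $J_t\ge b$ draws are independent and have size at most $k$. Therefore $Z$ has mean $(f_t,\ell_t)$ and $E\|Z-(f_t,\ell_t)\|^2\le2k^2/b$.

Fix the position of a group $G$ at stage $v$. Let $W'$ consist of the members of $W\cap G$ that were drawn as wild cards at every stage strictly between $t$ and $v$. Given the past, the wild cards of a stage form a uniformly random subset of the pool with relative size $w/b$. Given $W$, therefore, (3) applies to $W'$ with $\alpha=(w/b)^{v-t-1}/J_v$. Put
$$B=\alpha J_t=bw^{v-t-1},\qquad(\tilde f,\tilde\ell)=\frac{\tau_t}{B}\sum_{j\in W'}a_j .$$
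This vector has conditional mean $Z$. By (3) and $|W|\le kJ_t$, its mean squared distance from $Z$ is at most $2k/B$. Its distance $\Delta$ from $(f_t,\ell_t)$ thus satisfies $E\Delta^2\le4k^2/B$.

By (4), every $j\in G$ satisfies $|\langle x_j,e_G\rangle|\le\lambda_v+p_j'$, where $p_j'$ is its merit probability at stage $v$. For $v=T$ this holds with $p_j'=0$. It follows that $|\langle e_G,\tilde f\rangle|\le\lambda_v\tilde\ell+k/B$, and hence
$$|\langle e_G,f_t\rangle|\le\lambda_v\ell_t+k/B+\sqrt2\,\Delta .$$
Average over the groups of stage $v$ and use (a). The resulting error term has $L^2$ norm at most $(1+2\sqrt2)k/\sqrt{bw^T}$. Let $\zeta$ be its maximum over the fewer than $T^2/2$ pairs $t<v$. Bounding the squared maximum by the sum of squares gives (b).

*Proof of (c).* Fix $t<T$ and condition on $\mathcal S^t$. For a set $G$, put
$$\Phi_G(e)=e+\sum_{j\in G}\psi(\langle x_j,e\rangle)x_j .$$
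Then $\Phi_G(e_G)=y$. Since $\psi$ is non-decreasing, $\langle\Phi_G(e)-\Phi_G(e'),e-e'\rangle\ge\|e-e'\|^2$. Consequently
$$\|e_G-e\|\le\|y-\Phi_G(e)\|\quad\text{for every }e. \tag{5}$$
In particular, exchanging one member of $G$ moves $e_G$ by at most $2\tau_t$.

Let $e^\circ$ solve
$$e^\circ+J_t^{-1}\sum_{j\in\mathcal S^t}\psi(\langle x_j,e^\circ\rangle)x_j=y .$$
A solution exists because this is the stationarity equation of a strongly convex function. Note that $\psi(u)^2\le\delta^2u\psi(u)$. For a uniformly random group $G$, (5) and (3) give
$$E\|e_G-e^\circ\|^2\le J_t^{-1}\sum_{j\in\mathcal S^t}\psi(\langle x_j,e^\circ\rangle)^2\le\delta^2\langle e^\circ,y-e^\circ\rangle\le\delta^2/4 .$$
By convexity the same bound holds for $E\|e_t-e^\circ\|^2$.

The group $G(j)$ containing $j$ has the law of a uniform group $G$ in which, if $j$ is absent, a random member is replaced by $j$. Apply this coupling separately for each $j$, and use $\sum_{j\in\mathcal S}\langle x_j,e\rangle^2\le\Lambda\|e\|^2$. Minkowski's inequality gives
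$$\Big\{E\sum_{j\in\mathcal S\cap\mathcal S^t}\langle x_j,e_{G(j)}-e_t\rangle^2\Big\}^{1/2}\le2\tau_t\sqrt\nu+\delta\sqrt\Lambda . \tag{6}$$
At stage $T$ the left side is zero.

A feature eliminated at a stage $t<T$ has $p_j<1$, so $|\langle x_j,e_{G(j)}\rangle|<2\lambda_t$ by (4). A finalist has $|\langle x_j,e_T\rangle|\le\lambda_T$. Sum the squares of (6) over $t$ and apply Minkowski's inequality once more. This proves (c). ∎

The next lemma is a Rademacher–Menshov inequality for increments that need not be orthogonal. Inequalities of this order are classical (Serfling, 1970). We give a proof in order to obtain the leading constant $1/\pi$.

**Lemma 2.** *Let $f_0=0$ and $g_0=0$, and suppose $\|f_v-f_t\|^2\le g_v-g_t$ for $0\le t<v\le L$. If the Gram matrix of the $x_j$ has largest eigenvalue $\Lambda$, then*
$$\sum_j\max_{t\le L}\langle x_j,f_t\rangle^2\le\Lambda\,(\pi^{-1}\ln L+2.5)^2g_L .$$

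*Proof.* Put $N=2L$ and $Q=\sum_{r=1}^{N-1}1/r$. For $1\le r<N$, Parseval's identity for the indicator of an interval of length $r$ gives
$$\sum_{h=1}^{N-1}\frac{\sin^2(\pi rh/N)}{\sin^2(\pi h/N)}=r(N-r).$$
Also $\sum_r1/\{r(N-r)\}=2Q/N$. Let $\phi_t=\sum_{r=0}^{N-1}\hat\phi_re^{2\pi irt/N}$ be a real periodic sequence with mean $\bar\phi$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\max_t(\phi_t-\bar\phi)^2\le\frac{2Q}N\sum_rr(N-r)|\hat\phi_r|^2=\frac Q{2N^2}\sum_{h=1}^{N-1}\frac{\sum_{t=1}^N(\phi_{t+h}-\phi_t)^2}{\sin^2(\pi h/N)}. \tag{7}$$

Set $f_t=f_L$ for $L<t\le N$, and extend $F_t=f_t-(t/N)f_L$ periodically. Then $F_{t+h}-F_t$ is a sum of $h$ cyclically consecutive increments of $f$, centred at its average over $t$. For $h\le L$, such a window meets $\{1,\dots,L\}$ in an interval, and each increment lies in $h$ windows. Hence
$$\sum_{t=1}^N\|F_{t+h}-F_t\|^2\le hg_L .$$
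The lags $h$ and $N-h$ give the same sum. Apply (7) to $\phi_t=\langle x_j,F_t\rangle$, sum over $j$, and use $\csc^2u\le u^{-2}+1$ on $(0,\pi/2]$. This yields
$$\sum_j\max_t\langle x_j,F_t-\bar F\rangle^2\le\Lambda g_L\,Q\Big(\frac Q{\pi^2}+\frac14\Big)\le\Lambda g_L\Big(\frac Q\pi+\frac\pi8\Big)^2 .$$
Finally,
$$f_t=(F_t-\bar F)+\bar f+\frac{2t-N-1}{2N}f_L,$$
where the means are over $1\le t\le N$, and $\|\bar f\|,\|f_L\|\le\sqrt{g_L}$. The lemma follows from Minkowski's inequality and $Q/\pi+\pi/8+3/2\le\pi^{-1}\ln L+2.5$. ∎

### Proof of Theorem 1(i)

Take $y=\mu$ of unit length and a covering chain with $\|\Pi_T\mu\|^2\le\rho_T(\mathcal C)+\eta$. Replacing $V_t$ by the span of $\Pi_1\mu,\dots,\Pi_t\mu$ leaves these projections unchanged. We may therefore place the chain and the causal features in dimension $\nu_0+T$. Let $q=\lceil\ln m\rceil$ and add new orthonormal directions $\xi_1,\dots,\xi_{qm}$.

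For each $j\in\mathcal S_0$ with $t=t(j)<T$, create $qP_{t+1}$ *decoys of level $t$* of the form
$$\Pi_tx_j+\|(I-\Pi_t)x_j\|\,\xi_i ,$$
using each *label* $i$ equally often. There are at most $\nu_0qP/b$ decoys in all, so they fit when $b$ is large. Each remaining feature is a copy of some $\xi_i$ and has label $i$.

Fix such a $j$ and one of its decoys $d$. Call a feature other than $j$ and $d$ an *obstacle* if it is causal, is a decoy of level above $t$, or has the label of $d$. The difference $x_j-x_d$ is orthogonal to $V_t$ and to the directions with other labels. By (1) it is also orthogonal to $y$. Thus $x_j$ and $x_d$ have the same inner products with $y$ and with every other feature that is not an obstacle.

Realize each later shuffle as a permutation of the winners listed by position. Hold these permutations and the rule's random numbers fixed, and exchange $j$ and $d$ in the initial order. This operation preserves probability. Suppose that in the original run neither $j$ nor $d$ shares a group with an obstacle during stages $1,\dots,t$. By induction on the stage, every group then presents the same inner products in both runs, so the runs differ only by the exchange. Therefore
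$$\Pr(j\in\mathcal S^{t+1})\le\Pr(d\in\mathcal S^{t+1})+\Pr(j\text{ or }d\text{ meets an obstacle by stage }t).$$

Average this over the $qP_{t+1}$ choices of $d$. The first term averages to at most $1/q$. For the second, two given members of the pool at a stage $u\le t$ share a group with probability at most $1/J_u$. The number of causal features and higher-level decoys is at most $2\nu_0qP_{t+2}\le2\nu_0qKJ_u/b$. Whatever the pool is, the number of its members with the label of $d$ averages to at most $P_u/(qm)=J_u/q$. Hence, for every rule,
$$\Pr(j\in\mathcal S^{t+1})\le\frac1q+2T\Big(\frac{2\nu_0qK}b+\frac1q\Big),$$
which tends to zero as $b\to\infty$.

So with probability tending to one, uniformly over rules, all causal features with $t(j)<T$ are eliminated. Every other feature is orthogonal to $\mu-\Pi_T\mu$. On this event
$$R(\mathcal S^*)\le1-\|\mu-\Pi_T\mu\|^2\le\rho_T(\mathcal C)+\eta . \qquad∎$$

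### Proof of Theorem 1(ii)

Consider first vectors $\mu$ and $x_j$ with configuration $\mathcal C$, together with vectors $f_t$ and levels $t(j)$ that satisfy
$$\begin{aligned}&\langle\mu-f_t,f_t\rangle\ge0\quad(t<T),&&\langle\mu-f_T,f_T\rangle=0,\\&\langle\mu-f_v,f_t\rangle=0\quad(t<v),&&\langle x_j,\mu-f_{t(j)}\rangle=0\quad(j\in\mathcal S_0).\end{aligned} \tag{8}$$
With new orthonormal directions $\xi_t$, put $f_t'=f_t+\langle\mu-f_t,f_t\rangle^{1/2}\xi_t$. Then $\langle\mu-f_v',f_t'\rangle=0$ for all $t\le v$. So $f_v'$ is the projection of $\mu$ onto $V_v=\operatorname{span}(f_1',\dots,f_v')$. These spaces form a covering chain and $f_T'=f_T$. Therefore
$$\frac{2\langle\mu,f_T\rangle-\|f_T\|^2}{\|\mu\|^2}\ge\rho_T(\mathcal C). \tag{9}$$

Restrict attention to $\|f_t\|\le1$ and $\eta\le\|\mu\|\le1/\eta$. The Gram matrices of all these vectors then form a compact set, and there are finitely many choices of levels. Hence there is a $\gamma>0$ such that the left side of (9) is at least $\rho_T(\mathcal C)-\eta$ whenever the configuration is within $\gamma$ of $\mathcal C$ and (8) holds up to errors of at most $\gamma$.

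Now run the rule of §3 with $\lambda_t=\delta^t$ and any fixed $K>k$. By Lemma 1 and Markov's inequality, the event
$$\zeta\le\delta,\qquad\max_{j\in\mathcal S_0}|\langle x_j,e_{t(j)}\rangle|\le\sqrt\delta$$
has probability at least $1-C\delta-o(1)$, where $C$ depends only on $\nu_0$ and $T$. On this event, (8) holds with $y$ in place of $\mu$, up to errors of at most $2\sqrt\delta$. Lemma 1(a) also gives $\|f_t\|\le1$.

Each $f_t$ is a combination of features whose coefficients have $\ell_1$ norm bounded independently of $b$. For $t<T$ this is Lemma 1(a). At stage $T$, each added feature lies at distance more than $\lambda_T$ from the span of the earlier ones. The added features therefore have Gram determinant at least $\lambda_T^{2k}$, which bounds their coefficients. It follows that $\langle f_t,\epsilon\rangle\to0$ uniformly, and replacing $y$ by $\mu$ adds only $o(1)$ to the errors.

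Choose $\delta$ with $2\sqrt\delta<\gamma$ and $C\delta\le\eta$. Since $f_T$ lies in the span of the winners, $R(\mathcal S^*)$ is at least the left side of (9). ∎

### Proof of Theorem 2

*Part (i).* Given a covering chain, delete the subspaces whose level is not used. At most $L$ remain, and the length of the last projection of $\mu$ does not increase. Write $\Pi_t\mu=\sum_{v\le t}z_vd_v$, where the $d_v$ are mutually orthogonal and have length one or zero. Put
$$c_j=\langle x_j,\mu\rangle,\qquad\gamma_t^2=\sum_{t(j)=t}c_j^2,\qquad u_t=\gamma_t^{-1}\sum_{t(j)=t}c_jx_j,$$
with $u_t=0$ if $\gamma_t=0$. By (1),
$$\gamma_t=\langle u_t,\Pi_t\mu\rangle=\sum_{v\le t}U_{tv}z_v,\qquad U_{tv}=\langle u_t,d_v\rangle .$$
Here $\|U\|^2\le\Lambda$, the largest eigenvalue of the causal Gram matrix. Pad $U$ with zeros to size $L\times L$.

We bound its lower triangular part by the circulant method (cf. Mathias, 1993). With $\omega_r=e^{i\pi(2r-1)/L}$, Fourier inversion gives, for $|h|<L$,
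$$\mathbf 1(h\ge0)=\frac12+\frac1L\sum_{r=1}^L\frac{\omega_r^h}{1-\omega_r^{-1}} .$$
Multiplying each $U_{tv}$ by $\omega_r^{t-v}$ is a unitary conjugation. The lower triangular part of $U$ thus has norm at most $D_L\|U\|$, and so $\sum c_j^2\le\Lambda D_L^2\|\Pi_T\mu\|^2$. Since $\mu$ lies in the span of the causal features, $\sum c_j^2\ge(\Lambda/\chi)\|\mu\|^2$. This proves (i).

*Part (ii).* Let $\|\mu\|=1$ and take a covering chain of length two. Grouping the features by level gives $\mu=\gamma_1u_1+\gamma_2u_2$, with $\gamma_1^2+\gamma_2^2=1$. Put $e_t=\mu-\Pi_t\mu$ and $r_t=\|e_t\|^2$. Then
$$\langle e_t,u_t\rangle=0,\qquad\langle e_t,\mu\rangle=r_t,\qquad\langle e_1,e_2\rangle=r_2 .$$
If $\gamma_1\gamma_2=0$, then $r_2=0$. Otherwise $u_1,u_2$ are orthonormal. The components of $e_1$ and $e_2$ in their span are $(r_1/\gamma_2)u_2$ and $(r_2/\gamma_1)u_1$, which are orthogonal. The Cauchy–Schwarz inequality for the remaining components gives
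$$r_2^2\le\Big(r_1-\frac{r_1^2}{\gamma_2^2}\Big)\Big(r_2-\frac{r_2^2}{\gamma_1^2}\Big)\le\frac{\gamma_2^2}4\Big(r_2-\frac{r_2^2}{\gamma_1^2}\Big).$$
Hence $r_2\le(\gamma_1^{-2}+4\gamma_2^{-2})^{-1}\le1/9$. The chain of Example 1 attains equality.

*Part (iii).* The lower bound follows from (i). For the upper bound, we adapt the classical Hilbert matrix example for triangular truncation so that (1) holds exactly and $\mu$ lies in the span of the causal features.

Let $a=\lceil L/\ln L\rceil$. For $1\le j\le L$, define $h_j\in L^2(-a,L]$ to equal $1/\{\pi(j-l)\}$ on $(l-1,l]$ for integers $l\ne j$, and zero on $(j-1,j]$. Hilbert's inequality states that the matrix with off-diagonal entries $1/(j-l)$ and zero diagonal has norm at most $\pi$ (Hardy, Littlewood and Pólya, 1952). The Gram matrix $\Gamma$ of the $h_j$ therefore satisfies $\Gamma\preceq I$. In particular their mean satisfies $\|\bar h\|\le L^{-1/2}$.

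For $-a\le u\le L$, let $z_u=(L+a)^{-1/2}\mathbf 1_{(-a,u]}$, and put
$$A=\frac{\ln a}\pi\sqrt{\frac L{L+a}}-1=(1+o(1))\frac{\ln L}\pi .$$
Take $L$ large enough that $A>0$. Summing the harmonic series gives $\langle h_j,z_{j-1}\rangle\ge\ln a/(\pi\sqrt{L+a})$, so $\langle h_j-\bar h,z_{j-1}\rangle\ge A/\sqrt L$. By continuity there is a point $s_j$ with
$$\langle h_j-\bar h,z_{s_j}\rangle=A/\sqrt L. \tag{10}$$

Let $\mu$ be a unit vector orthogonal to $L^2(-a,L]$, and let $M=I-\mathbf 1\mathbf 1'/L$. In a further orthogonal space, take vectors $o_1,\dots,o_L$ with Gram matrix $M(I-\Gamma)M$. Then
$$x_j=\mu/\sqrt L+(h_j-\bar h)+o_j,\qquad j=1,\dots,L,$$
are orthonormal, and $\mu=L^{-1/2}\sum_jx_j$.

Let $V(u)$ be the orthogonal complement of $\mu-z_u/A$ within $\mathbb R\mu\oplus L^2(-a,u]$. These spaces increase with $u$. The residual of $\mu$ on $V(u)$ is a multiple of $\mu-z_u/A$, and its squared length is
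$$(1+\|z_u\|^2/A^2)^{-1}\ge A^2/(1+A^2).$$
By (10), $x_j$ is orthogonal to the residual at $u=s_j$. So the spaces $V(s_j)$, arranged in increasing order and repeated if $T>L$, form a covering chain. This gives $\rho_T\le1/(1+A^2)$. ∎

### Proof of Theorem 3

With equal penalties, Lemma 1(b) gives $\langle f_v-f_t,f_t\rangle\ge-\zeta$ for $t<v$. Hence
$$\|f_v-f_t\|^2\le\|f_v\|^2-\|f_t\|^2+2\zeta\le g_v-g_t,\qquad g_t=\|f_t\|^2+2t\zeta .$$
Let $\Lambda\ge1$ be the largest eigenvalue of the Gram matrix of $\mathcal S$. For the stated parameters, the bound in Lemma 1(c) is at most $\eta\sqrt\Lambda$.

Write $\langle x_j,y\rangle=\langle x_j,e_{t(j)}\rangle+\langle x_j,f_{t(j)}\rangle$. In each realization, the stages $t(j)$, $j\in\mathcal S$, take at most $L=\min(\nu,T)$ values. Apply Lemma 2 to the fits at those stages and take expectations. This gives
$$\Big\{\sum_{j\in\mathcal S}\langle x_j,y\rangle^2\Big\}^{1/2}\le\eta\sqrt\Lambda+(\pi^{-1}\ln L+2.5)\sqrt{\Lambda\,Eg_T}.$$
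The left side is at least $\sqrt{\Lambda/\chi}\,\|H(\mathcal S)y\|$. Since $f_T$ is the projection of $y$ onto the span of some of the winners,
$$Eg_T\le E\|H(\mathcal S^*)y\|^2+6T^2k/\sqrt{bw^T}.$$
Rearranging completes the proof. ∎

## References

Altschuler, J., Bhaskara, A., Fu, G., Mirrokni, V., Rostamizadeh, A. and Zadimoghaddam, M. (2016). Greedy column subset selection: new bounds and distributed algorithms. *Proc. ICML*. arXiv:1605.08795.

Angelos, J. R., Cowen, C. C. and Narayan, S. K. (1992). Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.* **170**, 117–135.

Barbosa, R., Ene, A., Nguyen, H. L. and Ward, J. (2015). The power of randomization: distributed submodular maximization on massive datasets. *Proc. ICML*, 1236–1244.

Chen, Z. and Chen, J. (2009). Tournament screening cum EBIC for feature selection with high-dimensional feature spaces. *Sci. China Ser. A* **52**, 1327–1341. Also Technical Report 241, Department of Statistics, University of British Columbia.

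Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B* **70**, 849–911.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Khanna, R., Elenberg, E. R., Dimakis, A. G., Negahban, S. and Ghosh, J. (2017). Scalable greedy feature selection via weak submodularity. *Proc. AISTATS*. arXiv:1703.02723.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34**, 43–68.

Lucic, M., Bachem, O., Zadimoghaddam, M. and Krause, A. (2016). Horizontally scalable submodular maximization. *Proc. ICML*. arXiv:1605.09619.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* **20**, 333–354.

Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* **14**, 1152–1167.

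Mirrokni, V. and Zadimoghaddam, M. (2015). Randomized composable core-sets for distributed submodular maximization. *Proc. STOC*, 153–162.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

Serfling, R. J. (1970). Moment inequalities for the maximum cumulative sum. *Ann. Math. Statist.* **41**, 1227–1234.

Song, Q. and Liang, F. (2015). A split-and-merge Bayesian variable selection approach for ultrahigh dimensional regression. *J. Roy. Statist. Soc. B* **77**, 947–972.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. Roy. Statist. Soc. B* **67**, 301–320.
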